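# One random projection preserves the Laplacian of every network

Claude

*Autonomous unpublished manuscript*

A random projection replaces the $N\times N$ adjacency matrix $A$ of a network by $Z=AX$, where $X$ has $d$ columns and is drawn without looking at the network. Qi, Zhu and Wang showed that a Gaussian projection separates the communities of a stochastic block model, but the dimension they require exceeds $N$ for sparse networks. We show that, with a different projection, neither the model nor the large dimension is needed. There is a random $X$ with entries in $\{0,\pm1\}$ and $d=O(\epsilon^{-2}\log^{11}N)$ such that, for every simple undirected network, all quadratic forms of the Laplacian can be recovered from $(X,Z)$ within a factor $1\pm\epsilon$, in polynomial time and with high probability. This dimension is optimal up to logarithmic factors. Earlier guarantees of this strength needed adaptively chosen products, or a different projection at each node. As consequences, one projection preserves the cut value and modularity of every partition, and gives exact community recovery in polylogarithmic dimension.

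**Keywords and phrases:** Community detection, Graph Laplacian, Matrix-vector queries, Random projection, Spectral sparsification.

## 1. INTRODUCTION

Many methods of community detection depend on a network only through its degrees and the quadratic form of its Laplacian. Examples are modularity maximization [16], normalized cuts and spectral clustering [23]. When the network is too large to be held in one place, one would like to run these methods on a small summary. The product $Z=AX$ is a particularly simple summary. Each node receives a short random label and reports the sum of the labels of its neighbors. This takes one pass over the edges and one round of communication. The question is how much of the community structure survives.

One line of work answers this question under a model. Qi, Zhu and Wang [18] take $X$ Gaussian and apply $k$-means to the rows of $Z$. For a stochastic block model (SBM) with connection probabilities of order $\theta_n$, they prove that the communities are separated when $d\gg\theta_n^{-2}\log N$. They ask what happens beyond the SBM, and whether other laws and covariance structures for $X$ can help. Related sketches are studied empirically in [17]. Block model recovery from aggregated relational data, which are neighbor counts in given groups, is studied in [9].

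A second line of work needs no model, but uses stronger access to the network. Ahn, Guha and McGregor [2] recover all cuts, and Kapralov, Lee, Musco, Musco and Sidford [12] recover all Laplacian quadratic forms, from polylogarithmically many linear measurements per node. Their random coefficients are indexed by pairs of nodes, so each row of $A$ is projected with a different matrix. Jambulapati, Shiragur and Sidford [11] recover the Laplacian from $\mathrm{poly}(\epsilon^{-1}\log N)$ matrix-vector products, but choose the vectors adaptively from the earlier answers.

These results do not say what one product $AX$ determines. Sun, Woodruff, Yang and Zhang [21] asked how much the matrix representation of a graph matters for such queries. They showed that connectivity needs $\Omega(N/\log N)$ one-sided products with a bipartite adjacency matrix. Auza and Lee [4] decided connectivity with $O(\log^4N)$ adaptive products with $A$, and left open whether non-adaptive products are much weaker even for that problem.

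We prove that one product suffices for the whole Laplacian $L$. From a projection of dimension $O(\epsilon^{-2}\log^{11}N)$ we compute a weighted network whose Laplacian $\widehat L$ satisfies

$$(1-\epsilon)L\preceq\widehat L\preceq(1+\epsilon)L. \tag{1}$$

This is a spectral approximation in the sense of [20]. For unweighted networks, the result removes all adaptivity from [11] and attains the optimal power of $\epsilon$. It obtains the approximation guarantee of [12] with one projection shared by all nodes. It also settles the question of [4], since the kernel of $\widehat L$ determines the connected components. Under the assumptions of [18], it leads to exact recovery with a dimension that does not depend on the sparsity or on the number of communities.

Section 2 describes the method and states the main theorem. Section 3 derives the consequences for community detection, and Section 4 discusses limitations. The proofs are in the Appendix.

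## 2. METHODOLOGY

### 2.1 The projection method

Throughout, $A=(a_{ij})\in\{0,1\}^{N\times N}$ is fixed and symmetric with zero diagonal. Let $d_i$ be the degree of node $i$, $D=\mathrm{diag}(d_1,\dots,d_N)$ and $L=D-A$. For symmetric nonnegative weights $W=(w_{ij})$, write

$$L_W=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top .$$

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume that $N$ exceeds an absolute constant. Running times count real arithmetic operations, with singular value decompositions treated as exact.

An example shows where the information lies. Suppose two dense groups $S$ and $S^c$ are joined by a single edge. In each row of $Z$, that edge is mixed with a great many internal edges. Now let $\psi$ be the indicator of $S$, and consider

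$$F=\big(a_{ij}(\psi_i-\psi_j)\big)_{i,j}=\Psi A-A\Psi,\qquad \Psi=\mathrm{diag}(\psi).$$

All internal edges have disappeared from $F$. Since $A$ is symmetric,

$$x^\top Fy=(\Psi x)^\top(Ay)-(Ax)^\top(\Psi y). \tag{2}$$

So $(X,Z)$ determines $X^\top FX$ for every $\psi\in\mathbb R^N$, and $\psi$ may be chosen after the projection. Using differences along edges in this way goes back to [2, 12]. The difficulty here is that (2) supplies only measurements of product form. We can subsample the rows and columns of $F$, but not its individual entries.

We now define $X$. Let $\ell$ be the smallest odd integer above $C_0\log N$, where $C_0$ is a large absolute constant. Let $m\ge1$ be a power of two, and let $\mathcal P$ be the set of powers of two in $[1/N,1]$. A *probe system* gives each node $t$ the following independent uniform variables:

- a priority $u_t\in[0,1]$;
- a group $g_t\in\{1,\dots,m\}$;
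- for each repetition $r\le\ell$, a bucket $\beta_r(t)\in\{1,\dots,10^6\ell\}$ and a sign $s_r(t)\in\{\pm1\}$.

For each rate $p\in\mathcal P$, repetition $r$, group $g$ and bucket $\beta$, the system has one column, whose $t$-th entry is

$$s_r(t)\,I\{u_t\le p,\ g_t=g,\ \beta_r(t)=\beta\}.$$

These are CountSketch matrices [6] on nested random subsets of the nodes. A *block* consists of two independent probe systems and an independent $N\times\ell$ matrix $\Phi$ of random signs. It has $O(m\log^3N)$ columns.

The method is given in Algorithm 1. Steps 3(a)–(c) are specified in Section 2.2.

---

**Algorithm 1** Laplacian Recovery from One Projection

**Input:** Adjacency matrix $A$, accuracy $\epsilon\in[1/N,1/2]$. Put $\epsilon_0=\epsilon/10$.

1. Form $X$ from $O(\log^5N)$ independent blocks, with $m$ of order $\epsilon^{-2}\log^3N$. Compute $Z=AX$. The matrix $A$ is not used again.
2. Set $W=0$ and $\gamma=N/\epsilon_0$.
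3. While $\gamma>N^{-4}$:
   - (a) Halve $\gamma$. Compute the random harmonic basis $R$ of $L_W+\gamma I$.
   - (b) From each of $O(\log^4N)$ unused blocks, form the estimate (4) of $M=R(L-L_W)R^\top$.
   - (c) Combine these estimates into $\widetilde M$ by Proposition 2.3.
   - (d) Replace $W$ by symmetric weights $W'$ in $[0,1]$ such that $\|R(L_{W'}-L_W)R^\top-\widetilde M\|\le\epsilon_0/4$.
4. Delete all weights between different components of the graph $\{(i,j):w_{ij}\ge N^{-2}\}$.

**Output:** $\widehat L=L_W$.

---

Each row of $X$ has $O(\log^7N)$ nonzero entries, so forming $Z$ takes $O(\log^7N)$ additions per edge. Splitting each column into its positive and negative parts gives a $0/1$ projection of twice the dimension. Each node then only reports how many neighbors it has in each of a few preassigned sets.

### 2.2 Recovery of the Laplacian

The analysis has three steps. The first shows that one block can sample the edges on which a given function $\psi$ varies.

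**Proposition 2.1.** *Let $\psi\in\mathbb R^N$ be fixed with $2\psi^\top L\psi\le1$, and let $X$ be one block. From $(\psi,X,AX)$ one can compute in polynomial time a matrix $\widehat A=(\widehat a_{ij})$ with the following property. There is a matrix $A^*=(a^*_{ij})$, determined by $(\psi,X,A)$, such that $P(\widehat A\ne A^*)\le N^{-10}$ and, for every fixed $G\in\mathbb R^{N\times N}$,*

$$E\Big\{\sum_{i,j}(a^*_{ij}-a_{ij})(\psi_i-\psi_j)G_{ij}\Big\}^2\le\frac Cm\sum_{i,j}a_{ij}G_{ij}^2. \tag{3}$$

The construction is a two-sided relative of precision sampling [3]. An entry of $F$ is hard to isolate by product measurements when both its row and its column are heavy. We discard such entries and show that their squares sum to $O(1/m)$.

We will apply Proposition 2.1 to $N$ functions at once, using the same block. For a general choice of functions, the total squared error could be $N$ times too large. The second step finds a basis for which the loss is only $\log^2N$.

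Let $\Omega=L_W+\gamma I$ with $\gamma>0$, and order the nodes uniformly at random. For each node $k$, let $h_k$ be the unique vector such that

$$h_k(k)=1,\qquad h_k(t)=0\ \text{ for $t$ after $k$},\qquad(\Omega h_k)(t)=0\ \text{ for $t$ before $k$}.$$

Put $c_k=h_k^\top\Omega h_k$. The *random harmonic basis* is the matrix $R$ with rows $h_k^\top/\sqrt{c_k}$.

**Proposition 2.2.** *For every ordering, $h_k\ge0$, $R\Omega R^\top=I$, and the vector $\psi_k=(h_k+1/N)^{1/2}-N^{-1/2}$, defined entrywise, satisfies*

$$\psi_k^\top\Omega\psi_k\le\tfrac14c_k\log(N+1).$$

*With probability at least $1-N^{-10}$, $\sum_kh_k(i)\le13\log_2N$ for every node $i$.*

So the basis functions overlap very little, and taking their square roots costs only a logarithm in energy. The basis is that of Gaussian elimination in random order, which was used for Laplacian solvers in [13]. Trading the energy of hitting probabilities against their overlap is an idea from the localization theorem of Schild, Rao and Srivastava [19].

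Given a block, apply Proposition 2.1 to $\psi_k/\{c_k\log(N+1)\}^{1/2}$ for every $k$, and call the result $\widehat A^{(k)}$. The estimate in Step 3(b) is the matrix $Y$ with entries

$$Y_{kl}=\frac1{2\sqrt{c_kc_l}}\sum_{i,j}\big(\widehat a^{(k)}_{ij}-w_{ij}\big)\{h_k(i)-h_k(j)\}\{h_l(i)-h_l(j)\}. \tag{4}$$

The two propositions imply that $Yz$ is close to $Mz$ for each fixed $z$. However, the rows of $Y$ share one block and are strongly dependent, so $\|Y-M\|$ can be very large. The third step repairs this by using the symmetry of $M$.

**Proposition 2.3.** *Let $M\in\mathbb R^{N\times N}$ be symmetric with $\|M\|\le\Delta$, where $\Delta$ is known. Put $J=\lfloor\log_2N\rfloor+1$. Suppose that a random matrix $Y$ satisfies*

$$E\|(Y-M)z\|^2\le\frac{\Delta^2}{200^2J}\|z\|^2\quad\text{for all }z.$$

*From $O(\log^4N)$ independent copies of $Y$ one can compute in polynomial time a matrix $\widetilde M$ such that $\|\widetilde M-M\|\le\Delta/20$ with probability at least $1-N^{-10}$.*

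The proof truncates singular values, as in Minsker [15]. Only one of the two matrix variances is controlled here, so truncation succeeds only on half of the space. We then repeat on the other half.

These three steps improve a rough approximation of $L+\gamma I$ to a better one. Repeating them while halving $\gamma$, a device from [14, 12], gives the main result.

**Theorem 2.1.** (Laplacian Recovery) *For every $\epsilon\in(0,1/2]$ there are a random matrix $X\in\{0,\pm1\}^{N\times d}$ with*

$$d\le C\epsilon^{-2}\log^{11}N$$

*and a polynomial-time algorithm with the following property. For every simple undirected network on $N$ nodes, with probability at least $1-N^{-5}$, the algorithm computes from $(X,AX)$ a nonnegatively weighted network whose Laplacian $\widehat L$ satisfies (1). The law of $X$ depends only on $N$ and $\epsilon$.*

There is no condition on degrees, connectivity or spectral gaps. The entries of $Z$ are integers of absolute value less than $N$, so no information is hidden in high-precision numbers. The next result shows that the dimension cannot be reduced much, even by adaptivity.

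**Theorem 2.2.** (Optimality) *Let $N^{-1/2}\le\epsilon\le1/30$. Suppose a randomized algorithm observes $Ax_1,\dots,Ax_d$, where the $x_s$ have integer entries of absolute value at most $b\ge1$ and may be chosen adaptively. If it achieves (1) with probability at least $1/2$ for every network, then $d\ge c\epsilon^{-2}/\log(b/\epsilon)$.*

This is a version of the counting argument of [5]. We include the short proof for completeness.

The restriction to unweighted networks cannot simply be dropped. Each entry of $AX$ involves only the edges at one node. For arbitrary real weights, Chen, Khanna and Li [8, Theorem 1.5] show that $N^{21/20-o(1)}$ non-adaptive measurements of this kind are needed for some constant accuracy and success probability. This forces $d\ge N^{1/20-o(1)}$. See also [7].

## 3. CONSEQUENCES FOR COMMUNITY DETECTION

In this section we append the all-ones column to $X$, so that the degrees are known exactly. We assume that no node is isolated. Write $\mathrm{vol}(S)=\sum_{i\in S}d_i$ and $\mathrm{cut}(S)=\mathbf 1_S^\top L\mathbf 1_S$.

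### 3.1 Partition criteria and spectral embeddings

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathcal L=D^{-1/2}LD^{-1/2}$. Let the columns of $U$ be its first $K$ orthonormal eigenvectors. Define $\widehat{\mathcal L}$, $\widehat\lambda_k$ and $\widehat U$ in the same way from $\widehat L$, keeping the true $D$.

**Corollary 3.1.** *Whenever (1) holds with $\epsilon\le1/2$, so do the following.*

*(a) For all partitions simultaneously, the cut, ratio cut and normalized cut computed from $\widehat L$ are correct within a factor $1\pm\epsilon$. The modularity is correct within $\epsilon$.*

*(b) For all $k$, $|\widehat\lambda_k-\lambda_k|\le\epsilon\lambda_k$. If $\lambda_{K+1}>0$ and $\varrho=\lambda_K/\lambda_{K+1}<1/(1+\epsilon)$, then*

$$\|\widehat U\widehat U^\top-UU^\top\|\le\frac{2\epsilon\sqrt\varrho}{1-(1+\epsilon)\varrho}.$$

The criterion and the number of communities can therefore be chosen after the network has been discarded. Part (b) needs only a relative eigengap, so it remains informative when $\lambda_{K+1}$ is tiny. Since the corollary holds for each network, it also holds under any random model, including the degree-corrected and latent space models that [18] asks about.

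### 3.2 Strong consistency

We next recover the label of every node. Consider a partition $S_1,\dots,S_K$ that satisfies three deterministic conditions.

(B1) (Community Volume) $\max_k\mathrm{vol}(S_k)\le\Gamma\min_k\mathrm{vol}(S_k)$.

(B2) (Outside Connections) Each node $i$ has at most $\eta d_i$ neighbors outside its community.

(B3) (Inside Mixing) For each subnetwork induced by an $S_k$, all eigenvalues of its normalized adjacency matrix except the largest lie in $[-\eta,\eta]$.

**Theorem 3.1.** (Exact Recovery) *For every $\Gamma\ge1$ there are $\eta>0$ and $C_\Gamma$ such that the following holds. There is a random $\{0,\pm1\}$ projection of dimension $d\le C_\Gamma\log^{11}N$ from which any partition satisfying (B1)–(B3) is recovered exactly, in polynomial time, with probability at least $1-N^{-4}$. The number $K$ is arbitrary and need not be known.*

The assumptions of [18] are as follows. The community sizes are of order $n=N/K$. The connection probabilities satisfy $b_{kk}\asymp\theta_n$ and $\sum_{l\ne k}b_{kl}=o(\theta_n)$, uniformly in $k$. Finally, $n\theta_n\gg\log N$.

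**Corollary 3.2.** *Under these assumptions, a projection of dimension $O(\log^{11}N)$ gives exact recovery with probability tending to one. The same holds if each edge probability is multiplied by $\vartheta_i\vartheta_j$, with degree parameters bounded away from zero and infinity.*

For comparison, the sufficient dimension in [18] exceeds $N$ once $\theta_n\le N^{-1/2}$. For fixed $K$ and polylogarithmic degrees it is $N^{2-o(1)}$. This growth is therefore not a necessary cost of projecting the adjacency matrix. For dense networks, the dimension in [18] is smaller than ours.

## 4. CONCLUSIONS

One projection of polylogarithmic dimension, shared by all nodes and drawn in advance, determines the Laplacian of any simple undirected network up to a small relative error. Any method that is stable under such an error can be run after compression.

The result is theoretical, and we report no numerical study. The constants and the exponent $11$ have not been optimized, and as they stand they give no compression at present network sizes. The decoder is polynomial but far slower than the $k$-means step of [18]. It also uses $X$, and we make no privacy claim.

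Three questions remain. The first is the correct power of $\log N$. The second is whether decoding is possible in time nearly linear in $N$. The third is whether $\widehat L$ can be supported on edges of the original network, as it is in [12].

## APPENDIX A. PROOFS

We use two standard inequalities. First, for fixed $v$ and an $N\times\ell$ random sign matrix $\Phi$, with probability at least $1-2e^{-c\ell}$,

$$0.9\|v\|\le\ell^{-1/2}\|\Phi^\top v\|\le1.1\|v\|; \tag{5}$$

see [1]. Second, let $\bar\Xi$ be the average of $k$ independent copies of an $N\times N$ random matrix with $\|\Xi\|\le\tau$. The matrix Hoeffding inequality [22, Theorem 1.3], applied to the symmetric dilation, gives

$$P(\|\bar\Xi-E\Xi\|\ge t)\le2N\exp\{-kt^2/(32\tau^2)\}. \tag{6}$$

### A.1 Proof of Proposition 2.1

For the first probe system, define $x_{i,p,r}=e_i+\xi_{i,p,r}$, where

$$\xi_{i,p,r}(t)=s_r(i)s_r(t)\,I\{t\ne i,\ u_t\le p,\ g_t=g_i,\ \beta_r(t)=\beta_r(i)\}.$$

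This vector does not depend on $u_i$, or on the priorities outside the group of $i$. If $u_i\le p$, it equals a column of $X$ up to a known sign. Primes denote the same objects for the second system.

**Lemma A.1.** *Fix $i$, $p\in\mathcal P$, $\theta>0$ and nonrandom vectors $v_{t,r}$. Call $r$ admissible if $(p/m)\sum_t\|v_{t,r}\|^2\le\theta$. With probability at least $1-N^{-20}$, the bound*

$$\Big\|\sum_t\xi_{i,p,r}(t)v_{t,r}\Big\|\le\sqrt\theta/10$$

*fails for at most $\ell/10$ admissible $r$.*

*Proof.* For admissible $r$, let

$$S_r=\sum_{t\ne i}\min(1,\|v_{t,r}\|^2/\theta)\,I\{u_t\le p,\ g_t=g_i\}.$$

Given $g_i$, this is a sum of independent variables in $[0,1]$ with total mean at most one. Hence $Ee^{S_r}\le e^2$, and all these sums are at most $\ell$ except with probability $\ell e^{2-\ell}$. Condition on priorities and groups for which this holds. The repetitions are then independent.

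The part of $S_r$ that falls in the bucket of $i$ has mean at most $10^{-6}$. It is thus at most $10^{-4}$ with probability at least $0.99$. In that case no term in the bucket is truncated, and the squared norms in the bucket sum to at most $10^{-4}\theta$. Markov's inequality over the signs then gives the stated bound with probability at least $0.99$.

So each admissible $r$ fails with probability at most $0.02$. Hoeffding's inequality completes the proof when $C_0$ is large. ∎

Let $F=(a_{ij}(\psi_i-\psi_j))$, with rows $F_i$. Then $F^\top=-F$ and $\|F\|_F^2=2\psi^\top L\psi\le1$. Put $\mu_i=\max(\|F_i\|^2,1/N)$, so that $\sum_i\mu_i\le2$.

**Step 1. Estimating the row norms.** For $\lambda\in\mathcal P$, put $p(\lambda)=\min(1,m\lambda)$ and

$$T_i(\lambda)=\operatorname*{median}_{r\le\ell}\ \ell^{-1/2}\|x_{i,p(\lambda),r}^\top F\Phi\|.$$

Apply Lemma A.1 with $v_{t,r}=F_t$ and $\theta=\lambda$, and then apply (5). With probability at least $1-N^{-15}$, for all $i$ and $\lambda$,

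$$0.9\big(\|F_i\|-\sqrt\lambda/10\big)\le T_i(\lambda)\le1.1\big(\|F_i\|+\sqrt\lambda/10\big).$$

Let $\rho_i$ be the largest $\lambda\in\mathcal P$ with $T_i(\lambda)\ge\sqrt\lambda/2$, or $\min\mathcal P$ if there is none. By the display, every $\lambda$ that passes this test is at most $8\|F_i\|^2$, and every $\lambda\le2\|F_i\|^2$ passes. Define $\kappa_j$ in the same way from the second system. With probability at least $1-2N^{-15}$,

$$\mu_i\le\rho_i\le8\mu_i,\qquad\mu_j\le\kappa_j\le8\mu_j\qquad\text{for all }i,j. \tag{7}$$

By (2), the decoder can compute $T_i(\lambda)$ for every $\lambda\ge u_i/m$. It therefore either finds $\rho_i$ or learns that $\rho_i<u_i/m$. The same is true of $\kappa_j$, with $u_j'$ in place of $u_i$.

**Step 2. Selecting pairs.** Consider an ordered pair with $\psi_i\ne\psi_j$. Let $\delta_{ij}$ be $(\psi_i-\psi_j)^2$ rounded down to a power of two, and set

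$$p_{ij}=m\min(\rho_i,\delta_{ij}/\kappa_j),\qquad q_{ij}=m\delta_{ij}/\rho_i.$$

Write $\bar p_{ij}=\min(1,p_{ij})$ and $\bar q_{ij}=\min(1,q_{ij})$. Call the pair *eligible* if $m\delta_{ij}\ge\rho_i\kappa_j$. In that case $p_{ij}\ge\rho_i$ and $q_{ij}\ge\kappa_j$, so $\bar p_{ij},\bar q_{ij}\in\mathcal P$. Call it *selected* if it is eligible, $u_i\le p_{ij}$ and $u_j'\le q_{ij}$.

The decoder can find the selected pairs and their rates. If $\rho_i<u_i/m$, the pair is not selected. Otherwise $\rho_i$ and $q_{ij}$ are known, and we may suppose $u_j'\le q_{ij}$. Now either $\kappa_j$ is known, or $\kappa_j<u_j'/m\le\delta_{ij}/\rho_i$. In the latter case the pair is eligible and $p_{ij}=m\rho_i$.

**Step 3. Reading the selected pairs.** Fix a pair and nonrandom rates $p,q\in\mathcal P$ with

$$p\mu_j\le m\delta_{ij},\qquad q\mu_i\le m\delta_{ij},\qquad pq\le m^2\delta_{ij}. \tag{8}$$

With $\xi_r=\xi_{i,p,r}$ and $\xi_r'=\xi'_{j,q,r}$,

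$$x_{i,p,r}^\top Fx'_{j,q,r}-F_{ij}=\xi_r^\top Fe_j+e_i^\top F\xi_r'+\xi_r^\top F\xi_r'.$$

By Lemma A.1 and the first two inequalities in (8), each of the first two terms is at most $\sqrt{\delta_{ij}}/10$ in absolute value, with at most $\ell/10$ exceptions.

For the third term, Lemma A.1 with $v_{t,r}=F_t$ and $\theta=p/m$ gives $\|\xi_r^\top F\|^2\le p/m$, with at most $\ell/10$ exceptions. Condition on the first system. Apply the lemma to the second system, with $v_{t,r}=(\xi_r^\top F)_t$ and $\theta=\delta_{ij}$. The nonexceptional $r$ are admissible by the last inequality in (8).

So for at least $0.6\ell$ repetitions, the total error is at most $0.3|\psi_i-\psi_j|$. The median of $x_{i,p,r}^\top Fx'_{j,q,r}/(\psi_i-\psi_j)$ therefore rounds to $a_{ij}$. By a union bound, with probability at least $1-N^{-10}$, this holds for all $(i,j,p,q)$ satisfying (8), and (7) holds as well.

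Under (7), the rates $(\bar p_{ij},\bar q_{ij})$ of a selected pair satisfy (8). Both vectors are then columns of $X$ up to sign, so the median can be computed by (2). Let $\widehat a_{ij}$ be the rounded median divided by $\bar p_{ij}\bar q_{ij}$ for selected pairs, and zero for all other pairs.

To define $A^*$, clip $\rho_i$ and $\kappa_j$ to the intervals in (7). Define rates, eligibility and selection from the clipped values, and put

$$a^*_{ij}=a_{ij}\,I\{(i,j)\text{ selected}\}/(\bar p_{ij}\bar q_{ij}).$$

Then $P(\widehat A\ne A^*)\le N^{-10}$. We use the clipped values from now on.

**Step 4. The mean squared error.** We may assume that $G$ vanishes off the edges. All sums below run over pairs with $F_{ij}\ne0$. Put $V_{ij}=F_{ij}G_{ij}$, so that $(\sum|V_{ij}|)^2\le\|G\|_F^2$. Let $\chi_{ij}$ be the indicator of eligibility, and put

$$\alpha_{ij}=I\{u_i\le p_{ij}\}/\bar p_{ij}-1,\qquad\alpha'_{ij}=I\{u_j'\le q_{ij}\}/\bar q_{ij}-1.$$

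The error in (3) is $-\Sigma_0+\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\Sigma_0=\sum(1-\chi_{ij})V_{ij},\quad\Sigma_1=\sum\chi_{ij}\alpha_{ij}V_{ij},\quad\Sigma_2=\sum\chi_{ij}\alpha'_{ij}V_{ij},\quad\Sigma_3=\sum\chi_{ij}\alpha_{ij}\alpha'_{ij}V_{ij}.$$

An ineligible pair has $F_{ij}^2\le2\delta_{ij}\le128\mu_i\mu_j/m$. The Cauchy–Schwarz inequality gives $\Sigma_0^2\le512\|G\|_F^2/m$.

The rates are within a factor $8$ of the nonrandom numbers

$$p^0_{ij}=m\min(\mu_i,\delta_{ij}/\mu_j),\qquad q^0_{ij}=m\delta_{ij}/\mu_i.$$

Since $F_{ij}^2\le2\delta_{ij}$ and $\sum_i\mu_i\le2$,

$$\sum_j\frac{F_{ij}^2}{p^0_{ij}}\le\frac1m\sum_j\Big(\frac{F_{ij}^2}{\mu_i}+2\mu_j\Big)\le\frac5m,\qquad\sum_i\frac{F_{ij}^2}{q^0_{ij}}\le\frac4m. \tag{9}$$

A pair can be eligible only if $m\delta_{ij}\ge\mu_i\mu_j$. For such a pair,

$$p^0_{ij}q^0_{ij}\ge m\delta_{ij}\ge mF_{ij}^2/2. \tag{10}$$

Because $\alpha_{ij}=0$ when $p_{ij}\ge1$, we have $|\alpha_{ij}|\le\zeta_{ij}$, where

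$$\zeta_{ij}=I\{p^0_{ij}<8\}\big(1+8I\{u_i\le8p^0_{ij}\}/p^0_{ij}\big).$$

This envelope depends on $u_i$ alone, with $E\zeta_{ij}\le C$ and $E\zeta_{ij}^2\le C/p^0_{ij}$. Define the envelope $\zeta'_{ij}$ of $\alpha'_{ij}$ likewise, from $u_j'$ and $q^0_{ij}$.

Consider the product of the terms $(i,j)$ and $(k,l)$ of $\Sigma_1$ or of $\Sigma_3$. If $g_i\ne g_k$, then none of $\rho_i,\rho_k,\kappa_j,\kappa_l$ depends on $u_i$. So $u_i$ enters the product only through $\alpha_{ij}$, which integrates to zero over $u_i$. The same argument applies to $\Sigma_2$ and $\Sigma_3$ when $g_j'\ne g_l'$.

The envelopes are independent of the groups. Separating the cases $i\ne k$ and $i=k$, we obtain

$$\begin{aligned}E\Sigma_1^2&\le\sum_{i,j,k,l}|V_{ij}V_{kl}|\,P(g_i=g_k)\,E(\zeta_{ij}\zeta_{kl})\\&\le\frac Cm\Big(\sum_{i,j}|V_{ij}|\Big)^2+C\sum_i\Big(\sum_j\frac{|V_{ij}|}{(p^0_{ij})^{1/2}}\Big)^2\le\frac Cm\|G\|_F^2.\end{aligned} \tag{11}$$

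The last step uses Cauchy–Schwarz and (9). The same bound holds for $\Sigma_2$, by the second part of (9).

Finally, summing over pairs that can be eligible,

$$E\Sigma_3^2\le\sum|V_{ij}V_{kl}|\,\{P(g_i=g_k)E(\zeta_{ij}\zeta_{kl})\}\,\{P(g'_j=g'_l)E(\zeta'_{ij}\zeta'_{kl})\}.$$

If $j\ne l$, the second brace is at most $C$, and (11) bounds the total of these terms. If $i\ne k$, the first brace is at most $C$, and the bound for $\Sigma_2$ applies. The remaining terms have $(i,j)=(k,l)$. By (10), they sum to at most

$$C\sum V_{ij}^2/(p^0_{ij}q^0_{ij})\le C\|G\|_F^2/m.$$

This proves (3). ∎

### A.2 Proof of Proposition 2.2

If $k$ precedes $l$, then $h_k$ is supported on nodes before $l$, where $\Omega h_l$ vanishes. Hence $h_k^\top\Omega h_l=0$, and $R\Omega R^\top=I$. The definition of $h_k$ also gives $c_k=(\Omega h_k)(k)$.

Add a ground node, joined to every node with weight $\gamma$, and extend all vectors by zero there. Then $f^\top\Omega g$ is the weighted sum of $(f_i-f_j)(g_i-g_j)$ over the edges of the enlarged network. Run the random walk on this network from $i$ until it reaches the ground. By the harmonic equations, $h_k(i)$ is the probability that the walk visits $k$ before it visits any node later than $k$ in the ordering. In particular, $h_k\ge0$.

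For $x,y>0$, Cauchy–Schwarz gives

$$(\sqrt x-\sqrt y)^2=\Big(\int_y^x\frac{dt}{2\sqrt t}\Big)^2\le\frac14(x-y)(\log x-\log y).$$

Apply this on every edge to the values of $h_k+1/N$. With $\varphi=\log(1+Nh_k)$, it yields $\psi_k^\top\Omega\psi_k\le\varphi^\top\Omega h_k/4$. The vector $\varphi$ vanishes after $k$, and $\Omega h_k$ vanishes before $k$. Hence $\varphi^\top\Omega h_k=c_k\log(N+1)$.

For the last claim, list the distinct nodes visited by the walk in order of first visit. Let $Q$ be the number of nodes in the list that come later in the ordering than all their predecessors in the list. Then $\sum_kh_k(i)$ is the mean of $Q$ over the walk.

The walk is independent of the ordering. For a fixed list of length $n'\le N$, $Q$ counts the records of a uniform permutation. It is therefore a sum of independent indicators with means $1,1/2,\dots,1/n'$, so

$$E2^Q=\prod_{s\le n'}(1+1/s)\le N+1.$$

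Jensen's inequality gives $E2^{\sum_kh_k(i)}\le N+1$. Markov's inequality and a union bound over $i$ finish the proof. ∎

### A.3 Proof of Proposition 2.3

Scale so that $\Delta=1$. Put $\nu=1/(200\sqrt J)$ and $\tau=8/\nu$.

**One step.** Let $Q$ be a given orthogonal projection of rank $n\ge1$. We construct a projection $\Pi\preceq Q$ of rank $\lceil n/2\rceil$ and a matrix $B=\Pi BQ$ such that

$$\|B-\Pi MQ\|\le3\nu. \tag{12}$$

Put $Y_Q=QYQ$. The hypothesis gives $\|EY_Q-QMQ\|\le\nu$ and $E\|Y_Qz\|^2\le4\|Qz\|^2$. Let $H$ be the projection onto the left singular vectors of $Y_Q$ with singular values above $\tau$. Then

$$\|(I-H)Y_Q\|\le\tau,\qquad\operatorname{tr}EH\le E\|Y_Q\|_F^2/\tau^2\le4n/\tau^2.$$

Average $H$ and $(I-H)Y_Q$ over $C\tau^4\log N=O(\log^3N)$ fresh copies, obtaining $\bar H$ and $\bar Y$. By (6), with probability at least $1-N^{-11}$,

$$\|\bar H-EH\|\le\tau^{-2},\qquad\|\bar Y-E(I-H)Y_Q\|\le\nu.$$

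Within the range of $Q$, let $\Pi$ project onto the eigenvectors of $\bar H$ with the $\lceil n/2\rceil$ smallest eigenvalues. By the trace bound, the $\lceil n/2\rceil$-th smallest eigenvalue of $EH$ on this range is at most $8/\tau^2$. Therefore $\|\Pi\bar H\Pi\|\le9/\tau^2$ and $\|\Pi(EH)\Pi\|\le10/\tau^2$.

Regard $\Pi$ as fixed, and take expectations over a new copy of $Y$. For unit vectors $x$ and $z$,

$$|x^\top\Pi E(HY_Q)z|\le(E\|H\Pi x\|^2)^{1/2}(E\|Y_Qz\|^2)^{1/2}\le2\sqrt{10}/\tau\le\nu.$$

Thus $B=\Pi\bar Y$ satisfies (12).

**Iteration.** Start from $Q_1=I$. Obtain $(\Pi_s,B_s)$ from $Q_s$, and put $Q_{s+1}=Q_s-\Pi_s$. The rank reaches zero within $J$ steps, and

$$M=\sum_s\Pi_sMQ_s+\sum_sQ_{s+1}M\Pi_s.$$

By symmetry, $Q_{s+1}M\Pi_s=(\Pi_sMQ_sQ_{s+1})^\top$. We therefore take

$$\widetilde M=\sum_sB_s+\Big(\sum_sB_sQ_{s+1}\Big)^\top.$$

In each of these two sums the errors have mutually orthogonal ranges, so their total has norm at most $3\nu\sqrt J$. Hence $\|\widetilde M-M\|\le6\nu\sqrt J<1/20$. ∎

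### A.4 Proof of Theorem 2.1

If $\epsilon<1/N$, take $X=I$. Otherwise use Algorithm 1. We show that it maintains

$$-\epsilon_0(L+\gamma I)\preceq L_W-L\preceq\epsilon_0(L+\gamma I). \tag{13}$$

This holds at the start, because $W=0$ and $L\preceq NI$.

**One pass of Step 3.** Condition on the earlier passes, and suppose that (13) held before $\gamma$ was halved. With the new $\gamma$, it holds with $2\epsilon_0$ in place of $\epsilon_0$. So $\Omega=L_W+\gamma I$ satisfies

$$0.8(L+\gamma I)\preceq\Omega\preceq1.2(L+\gamma I). \tag{14}$$

Since $R\Omega R^\top=I$, the symmetric matrix $M=R(L-L_W)R^\top$ has norm at most $\Delta=2.5\epsilon_0$.

Condition also on an ordering for which the last claim of Proposition 2.2 holds. By (14),

$$2\psi_k^\top L\psi_k\le2.5\,\psi_k^\top\Omega\psi_k\le c_k\log(N+1).$$

So Proposition 2.1 applies to each normalized $\psi_k$ and each unused block. Let $Y^*$ be the matrix (4) with each $\widehat A^{(k)}$ replaced by its counterpart $A^{*(k)}$. Then $P(Y\ne Y^*)\le N^{-9}$, and different blocks give independent copies of $Y^*$.

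Fix $z$ and put $f=R^\top z$, so that $f^\top\Omega f=\|z\|^2$. We have

$$h_k(i)-h_k(j)=\{\psi_k(i)-\psi_k(j)\}\,\omega_{kij},\qquad\omega_{kij}=\{h_k(i)+1/N\}^{1/2}+\{h_k(j)+1/N\}^{1/2}.$$

It follows that

$$\{(Y^*-M)z\}_k=\frac1{2\sqrt{c_k}}\sum_{i,j}\big(a^{*(k)}_{ij}-a_{ij}\big)\{\psi_k(i)-\psi_k(j)\}\,\omega_{kij}(f_i-f_j).$$

Proposition 2.2 gives $\sum_k\omega_{kij}^2\le C\log N$ for all $i,j$. Apply (3) to each coordinate and add the results. No independence between coordinates is needed, and we get

$$E\|(Y^*-M)z\|^2\le\frac{C\log N}m\sum_{i,j}a_{ij}(f_i-f_j)^2\sum_k\omega_{kij}^2\le\frac{C\log^2N}m\,f^\top Lf\le\frac{C\log^2N}m\|z\|^2.$$

For $m\ge C\epsilon^{-2}\log^3N$ with $C$ large, Proposition 2.3 gives $\|\widetilde M-M\|\le\epsilon_0/8$.

The norm in Step 3(d) is a convex function of $W'$ on a cube, and it is at most $\epsilon_0/8$ at $W'=A$. Its Lipschitz constant is polynomial in $N$, because $\|R\|^2=\|\Omega^{-1}\|\le2N^4$. The projected subgradient method therefore finds a value at most $\epsilon_0/4$ in polynomial time. The resulting weights satisfy $\|R(L_{W'}-L)R^\top\|\le3\epsilon_0/8$, that is,

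$$-\tfrac38\epsilon_0\Omega\preceq L_{W'}-L\preceq\tfrac38\epsilon_0\Omega.$$

By (14), this restores (13).

**Step 4.** Now $\gamma\le N^{-4}$. Apply (13) to indicator vectors. The total weight leaving a connected component of the network is at most $\epsilon_0\gamma N<N^{-2}$. If an edge of the network leaves a set $S$, then the weight leaving $S$ is at least $1/2$, so one such weight is at least $N^{-2}$. Step 4 therefore identifies the true components.

The deletion removes weight at most $\epsilon_0\gamma N$ at each node, and so changes $L_W$ by at most $2\epsilon_0\gamma N$ in norm. Hence, for every $x$,

$$|x^\top(\widehat L-L)x|\le\epsilon_0\,x^\top Lx+\epsilon_0N^{-2}\|x\|^2.$$

Both $\widehat L$ and $L$ vanish on $\ker L$, so it suffices to consider $x\perp\ker L$. For such $x$ we have $x^\top Lx\ge N^{-2}\|x\|^2$. Indeed, on each component where $x\neq 0$, join an entry of largest absolute value to an entry of opposite sign by a path, and apply Cauchy–Schwarz along the path. This gives (1) with $2\epsilon_0\le\epsilon$.

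**Totals.** There are $O(\log N)$ passes. Each uses $O(\log^4N)$ blocks of $O(\epsilon^{-2}\log^6N)$ columns, so $d=O(\epsilon^{-2}\log^{11}N)$. The failure probability is $O(N^{-9}\log^5N)\le N^{-5}$. ∎

### A.5 Proof of Theorem 2.2

Let $s=\lfloor\epsilon^{-2}/100\rfloor$, so that $9\le s\le N$. Take $k=\lfloor N/s\rfloor$ disjoint sets of $s$ nodes. Consider the $2^n$ networks whose edges lie inside these sets, where $n=k\binom s2$. Fix the randomness of the algorithm so that it succeeds on at least half of them.

For these networks $\|L\|\le s$, so success implies $\|\widehat L-L\|\le\epsilon s$. Each diagonal block of $\widehat L-L$ then has squared Frobenius norm at most $\epsilon^2s^3\le s^2/100$. Rounding the entries $-\widehat L_{ij}$ misclassifies at most $s^2/50$ pairs per block, and hence at most $n/20$ pairs in all. One output can therefore be correct for at most $\sum_{j\le n/20}\binom nj\le2^{n/3}$ networks.

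The output is determined by the answers, which take at most $(2sb+1)^{ksd}$ values. Thus

$$ksd\log_2(2sb+1)\ge2n/3-1\ge n/2,$$

and $d\ge(s-1)/\{4\log_2(2sb+1)\}$. ∎

### A.6 Proof of Corollary 3.1

The three cut criteria are combinations of the numbers $\mathrm{cut}(S_k)$ with known nonnegative coefficients. With $v=\sum_id_i$, the modularity equals

$$1-\sum_k\mathrm{cut}(S_k)/v-\sum_k\{\mathrm{vol}(S_k)/v\}^2,$$

and $\sum_k\mathrm{cut}(S_k)\le v$. This proves (a). The eigenvalue bound follows from the min–max principle.

By (1), $\widehat{\mathcal L}-\mathcal L=\mathcal L^{1/2}\Theta\mathcal L^{1/2}$ for some $\Theta$ with $\|\Theta\|\le\epsilon$. Let $U_\perp$ and $\Lambda_\perp$ contain the last $N-K$ eigenvectors and eigenvalues of $\mathcal L$. Put $S=U_\perp^\top\widehat U$ and $\widehat\Lambda=\mathrm{diag}(\widehat\lambda_1,\dots,\widehat\lambda_K)$. The eigenvector equations give

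$$S=\Lambda_\perp^{-1}S\widehat\Lambda-\Lambda_\perp^{-1/2}U_\perp^\top\Theta\mathcal L^{1/2}\widehat U.$$

Also $\|\mathcal L^{1/2}\widehat U\|^2\le\widehat\lambda_K/(1-\epsilon)\le3\lambda_K$. Hence $\|S\|\le(1+\epsilon)\varrho\|S\|+2\epsilon\sqrt\varrho$. Since $\|S\|=\|\widehat U\widehat U^\top-UU^\top\|$, part (b) follows. ∎

### A.7 Proof of Theorem 3.1

We take $\eta\le0.01$, small in terms of $\Gamma$. In this proof, primes denote degrees and volumes computed from edges inside communities only.

For $B\subseteq S_k$, let $\phi_i'(B)$ be the fraction of the inside neighbors of $i$ that lie in $B$. Put $\pi=\mathrm{vol}'(B)/\mathrm{vol}'(S_k)$. Condition (B3), applied to $\mathbf 1_B-\pi\mathbf 1_{S_k}$, gives

$$\sum_{i\in S_k}d_i'\{\phi_i'(B)-\pi\}^2\le\eta^2\,\mathrm{vol}'(B). \tag{15}$$

**Step 1. Votes.** Fix a node $i$ and a set $T$. Apply Proposition 2.1 with $\psi=e_i/\sqrt{2d_i}$. Take $G$ equal to $\sqrt{2/d_i}$ on $\{i\}\times T$ and zero elsewhere. Then $\sum_{j\in T}a^*_{ij}/d_i$ estimates the fraction of neighbors of $i$ in $T$, with mean squared error at most $C/m$.

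Take $m$ to be a large constant, and take the median of the computed estimates over $C\log N$ fresh blocks. The error is then at most $0.01$ with probability at least $1-N^{-20}$. We call this a *vote*. One vote uses $O(\log^4N)$ columns. By a union bound, it serves all nodes and any $N^2$ sets determined by earlier blocks. We assume below that all votes are accurate.

**Step 2. Cleaning.** Suppose that $T$ is close to a community $S_l$, in the sense that $B_k=(T\triangle S_l)\cap S_k$ satisfies

$$\mathrm{vol}'(B_k)\le\mathrm{vol}'(S_k)/10\quad\text{for every }k. \tag{16}$$

Replace $T$ by the set of nodes whose vote for $T$ exceeds $1/2$. A node $i\in S_k$ that is now misplaced has $\phi_i'(B_k)\ge0.49-\eta\ge0.4$. By (15), the new error set in $S_k$ has inside volume at most

$$\eta^2\mathrm{vol}'(B_k)/0.09\le\mathrm{vol}'(B_k)/2.$$

After $\lceil2\log_2N\rceil$ votes, $T=S_l$.

**Step 3. Testing.** Accept a set $T$ if a further vote reports that every node has at least $0.9$ of its neighbors on its own side of $T$. Each community is accepted, by (B2).

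Suppose an accepted set splits some $S_k$, and let $B$ be the piece of smaller inside volume. Then $\pi\le1/2$, while $\phi_i'(B)\ge0.88$ for all $i\in B$. This contradicts (15). So every accepted set is a union of communities.

**Step 4. Finding starting sets.** Let $\Pi$ be the orthogonal projection onto the span of the vectors $D^{1/2}\mathbf 1_{S_k}$. We first check that

$$\|D^{-1/2}AD^{-1/2}-\Pi\|\le C\eta.$$

The edges between communities contribute at most $\eta$ in norm, by (B2). With inside degrees in place of $D$ in both matrices, the remaining difference is at most $\eta$, by (B3). Changing back to $D$ costs $O(\eta)$, since $(1-\eta)d_i\le d_i'\le d_i$.

Apply Theorem 2.1 with $\epsilon=\eta$. As $\|\mathcal L\|\le2$, the known matrix $H=I-\widehat{\mathcal L}$ satisfies $\|H-\Pi\|\le C\eta$.

Let $V$ be a union of $K'$ communities. Restrict $H$ to $V\times V$ and set its eigenvalues below $1/2$ to zero. Call the result $H_V$, and let $\Pi_V$ be the restriction of $\Pi$. Both matrices have rank $K'$, and $\|H_V-\Pi_V\|\le\zeta$, where $\zeta=C\eta$. Hence $\|H_V-\Pi_V\|_F^2\le2K'\zeta^2$.

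It follows that at least half of the communities $S_l\subseteq V$ satisfy

$$\sum_{i\in S_l}\|(H_V-\Pi_V)e_i\|^2\le4\zeta^2=4\zeta^2\sum_{i\in S_l}\|\Pi_Ve_i\|^2.$$

Each of these contains a node $i$ with $\|(H_V-\Pi_V)e_i\|\le2\zeta\|\Pi_Ve_i\|$. Write $D^{-1/2}\Pi_Ve_i=t\mathbf 1_{S_l}$, where $t>0$ and $t^2\mathrm{vol}(S_l)=\|\Pi_Ve_i\|^2$. The level set

$$T=\{j\in V:(D^{-1/2}H_Ve_i)_j>t/2\}$$

then satisfies $\mathrm{vol}(T\triangle S_l)\le16\zeta^2\mathrm{vol}(S_l)$. By (B1), this implies (16) when $\eta$ is small enough.

**Step 5. The algorithm.** Maintain a partition of the nodes into cells, starting from a single cell. In each round, form all nonempty upper level sets of $D^{-1/2}H_Ve_i$, for every cell $V$ and every $i\in V$. There are at most $N^2$ such sets. Clean them, test them, and refine the partition by all the accepted sets.

By Step 3, the cells remain unions of communities. By Steps 2 and 4, at least half of the communities in each cell become cells themselves. The partition is therefore correct after $\lceil\log_2N\rceil+1$ rounds. The $O(\log^2N)$ votes add $O(\log^6N)$ columns, and the total failure probability is at most $N^{-4}$. ∎

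### A.8 Proof of Corollary 3.2

Each node has expected inside degree of order $n\theta_n$ and expected outside degree $o(n\theta_n)$. Since $n\theta_n\gg\log N$, Bernstein's inequality shows that, with probability tending to one, all these degrees are within $o(n\theta_n)$ of their means. This gives (B2) for any fixed $\eta$. It also gives (B1), with $\Gamma$ depending only on the constants in the assumptions.

By the matrix Bernstein inequality [22, Theorem 1.4] and a union bound, the adjacency matrix of every $S_k$ is within $O\{(n\theta_n\log N)^{1/2}\}=o(n\theta_n)$ in norm of the rank-one matrix $(b_{kk}\vartheta_i\vartheta_j)$. After normalization by the inside degrees, its second singular value is therefore $o(1)$. This gives (B3). Now apply Theorem 3.1 conditionally on the network. ∎
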